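# Dynamic Pricing over an Uncertain Life Cycle: The Value of Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who sells a fixed stock of a new product learns from sales, and the price controls how many sales there are to learn from. Should the price be chosen with this in mind? For customer traffic of unknown but constant rate, Aviv and Pazgal found numerically that it usually matters little. We consider products whose life-cycle curve is also uncertain, as the stock $q$ and the traffic grow in proportion. The reservation-price distribution is known and gives a smooth, strictly concave revenue function. The curve belongs to a smooth family determined by its value and first $k\ge1$ derivatives at launch. The prior has a compactly supported density, and the $k$-th derivative matters for the full-information price.

We prove that perfect information is worth $(C^*+o(1))q^{2k/(2k+1)}$, where $C^*>0$ is the value of a Gaussian control problem. Active learning matters at this same order. Every rule that prices by a fixed Lipschitz function of time, stock and posterior forecasts, with purchase probability bounded away from zero early in the season, falls short of the optimum by at least a constant times $q^{2k/(2k+1)}$. We also obtain the limiting launch price of optimal policies in closed form. It is an introductory discount that starts to shrink, on average, at once. With exponential reservation prices and suitable priors, the certainty-equivalent heuristic loses an arbitrarily large multiple of what the optimal policy loses to uncertainty.

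*Keywords:* Dynamic Pricing, Active Learning, Product Life Cycle, Certainty Equivalence, Revenue Management.

# 1 Introduction

The first days of sales of a fashion item tell the retailer how strong its opening is. They say much less about whether interest will build or fade. The second question is as important as the first, because the right price for a fixed stock depends on the traffic of the whole season. Until it is answered, the retailer may be selling a future success too cheaply, or overpricing a product that is about to disappear.

Aviv and Pazgal (2005a) asked whether a retailer should set prices to influence what he learns ("active learning"), or merely update his beliefs as sales occur ("passive learning"). In their model the arrival rate is unknown but constant. Their computations showed that a certainty-equivalent heuristic is close to optimal unless uncertainty is very high.

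In this paper we keep their Poisson customers, known reservation-price distribution and sales-only observations, and let the arrival rate follow an unknown life-cycle curve. Consider a store with $q$ units, where the level and the trend of traffic are unknown. The level is learned almost immediately. The trend takes a fraction of order $q^{-1/3}$ of the season to appear, and the seller loses revenue of order $q^{2/3}$ while waiting for it. Prices control both the rate of this loss and the length of the wait. We show that the resulting trade-off survives in the large-market limit.

Under assumptions (A1)–(A3) of §2, and as $q\to\infty$, we obtain three main results.

First, passive learning is suboptimal at the leading order of the loss. With unknown level and trend, the certainty-equivalent heuristic gives up at least a constant times $q^{2/3}$ against the best policy that has the same information. With an unknown bell-shaped curve the order is $q^{4/5}$. These amounts are vanishing shares of revenue, but they exceed the entire $O(\sqrt q)$ benefit of dynamic pricing under known demand. The conclusion holds for a broad class of forecast-based rules, however they are tuned.

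Second, optimal policies have an explicit launch price. A passive seller minimizes expected loss per unit of time. An optimal seller begins by minimizing expected loss *per sale*. With exponential reservation prices of mean one, let $p^*$ be the price that a fully informed seller would charge. The passive and optimal launch prices are then
$$E[p^*]\qquad\text{and}\qquad-\log E[e^{-p^*}],$$
where expectations are conditional on what is learned immediately. The difference is an introductory discount, although sales have no effect on future demand.

Third, the discount is temporary. The mean purchase probability declines from its launch value at least linearly, which is faster than beliefs move. Early sales are valuable because they fix the baseline against which a trend will be measured. A rule that responds only to current forecasts misses this effect.

Section 2 presents the model and the control problem that describes the launch. Section 3 treats optimal policies, and §4 treats certainty-equivalent and related heuristics. In §5 we compare active learning with perfect information, and §6 summarizes. All proofs are in the Appendix.

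## 1.1 Relevant Literature

The full-information problem is that of Gallego and van Ryzin (1994). Bayesian learning of a constant arrival rate was studied by Aviv and Pazgal (2005a) and, over an infinite horizon, by Araman and Caldentey (2009) and Farias and Van Roy (2010). The function $\psi$ that determines our launch price also appears in the decay-balancing equation of Farias and Van Roy. Aviv and Pazgal (2005b) and Chen and Farias (2013) develop heuristics for markets whose condition changes over time.

When price sensitivity is unknown, experimentation is needed to identify demand (Besbes and Zeevi 2009), and passive policies can settle on a wrong price (Harrison et al. 2012, den Boer and Zwart 2014). That mechanism is absent here, since every price that produces sales identifies all the parameters. Introductory discounts are also known to arise when sales stimulate later demand (Kalish 1983). Our model has no such effect.

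The closest work on rates is Agrawal et al. (2021). For a Bass model with market size $m$ and unlimited supply, they prove a regret bound of order $m^{2/3}$ up to logarithms, and a lower bound of order $m^{2/3}$ under mild restrictions on policies. Their exponent has the same source as ours, a parameter that becomes visible only gradually. Keskin and Zeevi (2017) obtain polynomial regret rates for drifting demand. These results compare policies with a clairvoyant, up to constant or logarithmic factors. They cannot separate active from passive learning when both attain the best rate, as happens here.

Our reduction to a Gaussian problem follows the approach of diffusion limits for adaptive experiments (Kuang and Wager 2024, Adusumilli 2025). The information measure that appears in it is the classical one for the leading coefficient of a polynomial regression (Kiefer and Wolfowitz 1959).

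# 2 The Model

A store has $q$ units to sell during the season $[0,1]$, without replenishment or salvage value. Customers arrive in a Poisson process of rate $q\lambda_\theta(t)$, where $\theta$ is unknown. It is convenient to take the purchase probability $u\in[0,1]$ as the decision. Let $p(u)\ge0$ be the corresponding price and let $r(u)=up(u)$. The seller observes only sales and may randomize. After a stock-out, $u=0$.

**(A1)** The function $r$ is continuous on $[0,1]$ with $r(0)=0$. It is twice continuously differentiable on $(0,1]$ with $r''<0$, and it is maximized at some $\bar u\in(0,1)$.

Exponential reservation prices give $r(u)=-u\log u$ and $\bar u=1/e$.

**(A2)** For some $k\ge1$ and $\theta=(\theta_0,\dots,\theta_k)$,
$$\log\lambda_\theta(t)=\theta_0+\theta_1t+\dots+\theta_kt^k+t^{k+1}\rho(t,\theta).\tag{1}$$
Here $\rho$ is known, bounded and continuous on $[0,1]\times\mathbb R^{k+1}$, and Lipschitz in $\theta$ uniformly in $t$. The prior has a density supported in a compact box $\Theta$.

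It is enough to check these properties on the support of the prior, since $\rho$ can then be extended. Exponential growth or decay has $k=1$, and a Gaussian bell has $k=2$. A Bass curve in calendar time, with size $M$ and coefficients $\alpha,\beta$, also has $k=2$, with $\theta=(\log M\alpha,\ \beta-\alpha,\ -\alpha\beta)$.

We write $\theta=(a,b)$, with $a=(\theta_0,\dots,\theta_{k-1})$ and $b=\theta_k$, and put $\Lambda=e^{\theta_0}$. Let $J_q^\pi$ be the expected revenue of a policy $\pi$, and let $J_q^*=\sup_\pi J_q^\pi$. Let $V_q$ be the optimal expected revenue when $\theta$ is revealed before the season.

## 2.1 The case of full information

Put $D=\int_0^1\lambda_\theta(t)\,dt$. In a large market, an informed seller uses the purchase probability $u^*=\min(\bar u,1/D)$, and a unit of stock is worth $\mu=r'(u^*)\ge0$. The loss per customer from using $u$ instead is
$$\ell(u,\theta)=r(u^*)+\mu(u-u^*)-r(u)\ge0 .$$

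**Lemma 1** *Assume (A1)–(A2). Let $\Phi_q=qE[Dr(u^*)]$, and let $N_t$ count sales. Then $\Phi_q-O(\sqrt q)\le V_q\le\Phi_q$. Every policy, even one that ignores the stock limit, satisfies*
$$\Phi_q-J_q^\pi=E\int_0^1q\lambda_\theta(t)\,\ell(u_t,\theta)\,dt+E[\mu(q-N_1)].\tag{2}$$

Our last assumption says that $b$ is relevant to pricing.

**(A3)** $\operatorname{Var}(u^*\mid a)>0$ with positive probability.

## 2.2 The learning process

Define
$$h=q^{-1/(2k+1)},\qquad\gamma=\frac{2k}{2k+1},\qquad\text{so that}\quad q^\gamma=qh=h^{-2k}.$$
The following reasoning is motivation, and Theorem 2 justifies it. The coefficient $\theta_j$ becomes visible at a time of order $q^{-1/(2j+1)}$. At times $t=hs$, therefore, $a$ is known well enough for pricing, while $b$ is being learned. Small errors in $a$ still obscure $b$, because they add a polynomial of degree below $k$ to (1). The information about $b$ collected by the scaled time $s$ is thus
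$$S_s(u)=\Lambda\min_P\int_0^sP(y)^2u_y\,dy,\tag{3}$$
where the minimum is over monic polynomials of degree $k$. For $k=1$, this is proportional to the sales volume times the variance of the sale times.

## 2.3 A dynamic pricing model for the launch

Fix $a$, and let $\nu$ be the conditional law of $b$. Let $\underline u=\frac14\min_\Theta u^*$ and $U=[\underline u,1]$. In the *launch problem*, the seller watches a Brownian motion with drift $b$, and by time $s$ has seen it up to time $S_s(u)$.

Formally, let $Y$ be a standard Brownian motion for a filtration $(\mathcal G_\sigma)$ under a measure $Q$. Let $P_b$ have density $L_b(\sigma)=\exp(bY_\sigma-b^2\sigma/2)$ on $\mathcal G_\sigma$. A *plan* consists of such a space and a random path $u:[0,\infty)\to U$. For each $\sigma$, the path stopped when $S(u)$ reaches $\sigma$ must be $\mathcal G_\sigma$-measurable.

In statements about plans, $E$ denotes expectation under $P_b$ with $b\sim\nu$. The cost of a plan and the value of the problem are
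$$K(u)=\int_0^\infty E[\Lambda\ell(u_s,\theta)]\,ds,\qquad v(a)=\inf_uK(u).$$

# 3 Optimal Policies

The launch problem accounts for the whole leading-order cost of uncertainty.

**Theorem 2** *Under (A1)–(A2),*
$$\lim_{q\to\infty}\frac{V_q-J_q^*}{q^\gamma}=C^*:=E[v(a)]<\infty .$$
*The constant $C^*$ is positive if and only if (A3) holds.*

Two purchase probabilities describe the solution. Let $\psi(u)=r(u)-ur'(u)$, which is strictly increasing. Write $E_s$ for the posterior expectation at time $s$ of a plan, and define
$$r'(u_s^{\rm time})=E_s[r'(u^*)],\qquad\psi(u_s^{\rm sale})=E_s[\psi(u^*)].$$
The first minimizes $E_s\ell(u,\theta)$, the loss per unit of time. It would be optimal if future information did not depend on the price, so it is the natural passive choice. The second minimizes $E_s\ell(u,\theta)/u$, the loss per sale.

**Proposition 3** *Under (A1)–(A2), $u_s^{\rm time}\le u_s^{\rm sale}$, with strict inequality unless $u^*$ is known. There is a constant $c>0$ such that every plan satisfies*
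$$K(u)\ge v(a)+c\int_0^\infty E\Big[\operatorname{dist}\big(u_s,[u_s^{\rm time},u_s^{\rm sale}]\big)^2\Big]ds .$$

For exponential reservation prices, $\psi(u)=u$. The two bounds are then the posterior geometric and arithmetic means of $u^*$.

We now return to the original problem. Call a sequence of policies, indexed by infinitely many $q$, *efficient* if $J_q^*-J_q^{\pi_q}=o(q^\gamma)$. Optimal policies are efficient. Define the launch probability $u^\circ=u^\circ(a)$ by
$$\psi(u^\circ)=E[\psi(u^*)\mid a].\tag{4}$$

**Theorem 4** *Under (A1)–(A3), there are $c,C,\varepsilon_0>0$ such that every efficient sequence has the following properties for $0<\varepsilon\le\varepsilon_0$.*

*(i) It opens at the price $p(u^\circ)$, in the sense that*
$$\limsup_{q\to\infty}\frac1\varepsilon\int_0^\varepsilon E(u_{hs}-u^\circ)^2\,ds\le C\varepsilon^{1/5}.$$

*(ii) Its purchase probability then falls, on average, at least linearly:*
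$$\liminf_{q\to\infty}\frac1\varepsilon\int_0^\varepsilon E(u^\circ-u_{hs})\,ds\ge c\,\varepsilon .$$

The theorem concerns the time scale $h$. It does not constrain the much shorter initial interval in which $a$ is learned. Note that the family of curves enters (4) only through the conditional law of the full-information price.

# 4 Certainty Equivalent Heuristics and Related Schemes

Let $n_t$ be the fraction of stock remaining and $\mathcal H_t$ the history just before $t$. Call a sequence of policies *forecast-based* if, for some $t_0>0$,
$$u_t=F\big(t,\,n_t,\,E[G(t,n_t,\theta)\mid\mathcal H_t]\big)+o(1)\qquad\text{whenever }t\le t_0\text{ and }n_t\ge\tfrac14 .\tag{5}$$
Here $F$ and $G$ are Lipschitz functions that do not depend on $q$, and $G$ takes values in some $\mathbb R^d$. We require that $F$ be bounded away from zero and that the $o(1)$ term be uniform. Elsewhere the policy is unrestricted.

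The class contains the rule that prices for the expected remaining traffic, and the rule that prices for the expected value of a unit of stock. It also contains their variants with a Lipschitz exploration discount based on the posterior variance.

**Theorem 5** *Under (A1)–(A3), every forecast-based sequence satisfies*
$$\liminf_{q\to\infty}\frac{J_q^*-J_q^{\pi_q}}{q^\gamma}>0 .$$

The reason is a mismatch of speeds. By the scaled time $s$, forecasts have moved by $O(s^{k+1/2})$, while Theorem 4 requires a change of order $s$. Even a rule that opens at exactly the right price must fail.

The heuristic of Aviv and Pazgal (2005a) uses exponential reservation prices. With $j$ units and $R$ expected future visits, the full-information value and purchase probability are
$$J_j^{FI}(R)=\log\sum_{i=0}^j\frac{(R/e)^i}{i!},\qquad u_j^{FI}(R)=e^{-1-J_j^{FI}(R)+J_{j-1}^{FI}(R)}=\frac{d}{dR}J_j^{FI}(R)\tag{6}$$
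(Gallego and van Ryzin 1994). By a change of time, these formulas also hold for varying arrival rates. The heuristic replaces $R$ with its posterior mean. Let $J_q^{CE}$ be its expected revenue.

**Proposition 6** *With exponential reservation prices and (A2)–(A3), the certainty-equivalent heuristic is forecast-based, and $J_q^*-J_q^{CE}=\Theta(q^\gamma)$. If (A2) holds with $k=0$ instead, then $V_q-J_q^{CE}=O(\log q)$.*

A single unknown trend therefore raises the gap from at most logarithmic order to order $q^{2/3}$.

The comparison is especially simple when reservation prices are exponential and the stock is surely scarce, so that $u^*=1/D$. Given $a$, the certainty-equivalent heuristic opens at the *harmonic* mean of $u^*$. The passive choice of §3 is the *geometric* mean, and the optimal policy opens at the *arithmetic* mean.

# 5 The Value of Perfect Information

A seller who uses the heuristic would gain $V_q-J_q^{CE}$ from perfect information. By Proposition 6, a positive share of this gain is available through pricing alone. The share can be arbitrarily close to one.

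**Proposition 7** *Let reservation prices be exponential and let $\lambda_\theta(t)=e^{a+bt}$. Let $a$ and $b$ be independent and uniform on $[0,1]$ and $[0,L]$. There is an absolute constant $C$ such that, for all large $L$,*
$$\limsup_{q\to\infty}\frac{V_q-J_q^*}{V_q-J_q^{CE}}\le CL^2e^{-L/4}.$$

In this example, the possibility of a great success keeps the certainty-equivalent price high. Few units are sold, so the seller is slow to discover that the product is ordinary.

# 6 Summary

We studied a retailer who learns the life-cycle curve of a product from its sales. Under (A1)–(A3), the leading cost of uncertainty in a large market is incurred during a short launch period, and prices affect how long that period lasts. Optimal policies open at the price that minimizes expected loss per sale and then reduce the purchase probability on average. No forecast-based rule matches their loss to leading order.

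These results are asymptotic and use compactly supported priors. They are consistent with the numerical findings of Aviv and Pazgal for constant traffic, and they show that the case for passive learning is weaker when the shape of the life cycle is unknown. We have not obtained $C^*$, or the full optimal price path, in closed form.

# Appendix: Proofs of Theorems and Propositions

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $q$, $a$ or the plan, and subscripts indicate further dependence. The function $u^*$ is Lipschitz on $\Theta$. On $[\underline u/2,1]$ we have $c\le\ell_{uu}\le C$, and hence $c(u-u^*)^2\le\ell\le C(u-u^*)^2$.

**Proof of Lemma 1.** Given $\theta$, expected revenue is $E\int q\lambda_\theta r(u_t)dt$ and expected sales are $E\int q\lambda_\theta u_tdt$. Integrating the definition of $\ell$ and using $\mu Du^*=\mu$ gives (2). Both terms on its right are nonnegative for a feasible policy, informed or not, so $V_q\le\Phi_q$. At the fixed price $p(u^*)$, demand is Poisson with mean at most $q$, so its expected excess over $q$ is at most $\sqrt q$. This gives the lower bound on $V_q$. ∎

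## A.1 Modifying a plan

The minimizer in (3) is orthogonal, for the weight $u$, to all polynomials of lower degree. Its $k$ zeros are real and lie in $[0,s]$ (Szegő 1975, §3.3). The function $S_s(u)$ is continuous and strictly increasing in $s$. We use three operations.

* **Raising.** Increasing $u$ does not reduce information.
* **Rescaling.** The path $u'_{\alpha s}=u_s$ has $\alpha^{2k+1}$ times the information and $\alpha$ times the cost of $u$, at corresponding moments.
* **Stretching.** Move the measure $u_y\,dy$ by a continuous map $T$ with $T(y')-T(y)\ge y'-y$ for $y'\ge y$. This does not reduce information.

For the last claim, let $z_i$ be the zeros of the minimizer for the moved measure. Then $\prod_i|y-T^{-1}(z_i)|\le\prod_i|T(y)-z_i|$, which proves it. Translations leave information unchanged. Raising and rescaling give
$$cs^{2k+1}\le S_s\le Cs^{2k+1}.$$

We also index paths by the *exposure* $x=\int_0^su_y\,dy$. Put $w=1/u$ and $t(x)=\int_0^xw_y\,dy$. Information and cost become
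$$\Sigma_x=\Lambda\min_P\int_0^xP(t(y))^2dy,\qquad K=\int_0^\infty Eg(w_x,\theta)\,dx,$$
where $g(w,\theta)=\Lambda w\ell(1/w,\theta)$. Direct differentiation gives
$$g_w=\Lambda[\psi(u^*)-\psi(1/w)],\qquad c\le g_{ww}\le C.\tag{7}$$
Increasing $w$ is a stretch, so it does not reduce $\Sigma_x$.

Say that a path is a *plan with head start $\sigma$* if, for each $\tau$, the path stopped at information $\tau$ is $\mathcal G_{\tau+\sigma}$-measurable. We will build new paths from a plan so that each initial segment of the new path is determined by a corresponding segment of the old plan and its observations. If the new segment always carries at least the information of the old one less $\sigma$, then the new path is a plan with head start $\sigma$. For $\sigma=0$ it is a plan.

Allowing values in $[\underline u/2,1]$ does not change $v(a)$, since raising them to $\underline u$ lowers the cost.

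Let $\beta=\max_\Theta|b|$ and $\underline L(\sigma)=\exp(-\beta|Y_\sigma|-\beta^2\sigma/2)\le\min(1,L_b(\sigma))$. For $\sigma$ in a bounded range, Jensen's inequality gives the first of the following bounds, and the second follows from it:
$$E_Q\underline L(\sigma)\ge e^{-C\sqrt\sigma},\qquad\|P_b-Q\|_{TV}\le C\sqrt\sigma\quad\text{on }\mathcal G_\sigma.\tag{8}$$
For every fixed $u$ we have $\int\ell(u,\theta)\nu(db)\ge c\operatorname{Var}_\nu(u^*)$. Since $P_b\ge\underline L(\sigma)Q$ and $\Sigma_2\le C$, every plan satisfies
$$\int_1^2Eg(w_x,\theta)\,dx\ge c\operatorname{Var}_\nu(u^*).\tag{9}$$

**Lemma 8** *A plan with head start $\sigma$, for $\sigma$ in a bounded range, can be turned into a plan with the same path and with measures $P_b'\le e^{C\sqrt\sigma}P_b$.*

**Proof.** Use the filtration $\mathcal G_{\sigma+\tau}$, the motion $Y_{\sigma+\tau}-Y_\sigma$, and the reference measure $\underline L(\sigma)Q/E_Q\underline L(\sigma)$. The change of measure is $\mathcal G_\sigma$-measurable, so the new motion is Brownian. The density of $P_b'$ with respect to $P_b$ is $\underline L(\sigma)/(L_b(\sigma)E_Q\underline L(\sigma))$. Now apply (8). ∎

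For $A\ge1$, let $v_A(a)$ be the value of the launch problem when only costs on $[0,A]$ are counted. Any plan can be continued after $A$ by $u_s=u^*(a,\hat b_s)$. Here $\hat b_s$ is the projection of $Y_\sigma/\sigma$ onto the range of $b$ in $\Theta$, with $\sigma=cs^{2k+1}\le S_s$. This continuation costs at most $C\int_A^\infty s^{-2k-1}ds$. Hence
$$v_A\le v\le v_A+CA^{-2k},\qquad\text{and in particular }v\le C.\tag{10}$$

A *simple plan* divides $[0,A]$ into equal cells and uses a constant $u_j$ from a finite set in cell $j$. Let $\sigma_j$ be the information after $j$ cells and let $z_j=Y_{\sigma_j}$. The value $u_j$ is drawn from a kernel $\Gamma_j(u_j\mid u_{<j},z_{<j})$ that is continuous in $z_{<j}$. Under $P_b$, the joint law of $(u,z)$ is
$$\prod_j\Gamma_j(u_j\mid u_{<j},z_{<j})\ \mathcal N_{u,b}(dz),\tag{11}$$
where $\mathcal N_{u,b}$ is Gaussian with means $b\sigma_j$ and covariances $\sigma_{\min(i,j)}$.

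**Lemma 9** *For each $A$, there is a countable family of simple plans whose costs on $[0,A]$ have infimum $v_A(a)$ for every $a$. In particular, $v_A$ and $v$ are measurable.*

**Proof.** Given a plan, replace it on each cell of length $\delta$ by its average, rounded to a fixed grid in $U$ of mesh at most $\delta$. By convexity, the cost rises by at most $C_A\delta$. The squares of the minimizers in (3) are uniformly bounded and Lipschitz on $[0,A]$, so information changes by at most $C_A\delta$. One cell also carries information at most $C_A\delta$. With head start $C_A\delta$, the value for each cell is therefore known when the cell begins. Lemma 8 removes the head start at cost $C_A\sqrt\delta$.

Now $\sigma_j$ is $\mathcal G_{\sigma_{j-1}}$-measurable. Under $Q$, the increment $z_j-z_{j-1}$ is conditionally $N(0,\sigma_j-\sigma_{j-1})$. Thus (11) holds for $b=0$, with $\Gamma_j$ the conditional law of $u_j$. Multiplying by the likelihood gives it for every $b$.

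The Gaussian laws have densities. We may therefore approximate the kernels almost everywhere by continuous ones, and then by members of a countable family that is dense for locally uniform convergence. The costs converge by dominated convergence. ∎

## A.2 The large-market limit

**Lemma 10** *There is $t_1\in(0,\frac12]$, with $t_1\max\lambda\le\frac12$, for which the following holds. Let $t\le t_1$, and suppose that $u\ge u_1>0$ on $[0,t]$ as long as a quarter of the stock remains. Then some estimator $\hat\theta(t)\in\Theta$ satisfies*
$$E_\theta(\hat\theta_j(t)-\theta_j)^2\le\frac{C_{u_1}}{q\,t^{2j+1}},\qquad0\le j\le k,\quad\theta\in\Theta.$$
*This also holds for $k=0$.*

**Proof.** The probability of selling more than $3q/4$ units by $t_1$ is at most $e^{-cq}$. We may therefore assume that $u\ge u_1$ throughout.

Divide $[0,t]$ into $2k+1$ equal intervals, and let $I_0,\dots,I_k$ be the first, third, and so on. Let $\bar\lambda_i(\theta)$ be the average of $\lambda_\theta$ over $I_i$. The statistic $(q|I_i|)^{-1}\int_{I_i}dN/u$ estimates it with mean squared error at most $C_{u_1}/(qt)$.

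For any $\theta,\theta'\in\Theta$, the mean value theorem gives points $y_i\in I_i$ with $\bar\lambda_i(\theta)/\bar\lambda_i(\theta')=\lambda_\theta(y_i)/\lambda_{\theta'}(y_i)$. These points are at least $t/(2k+1)$ apart. Polynomial interpolation and (1) yield
$$\sum_j|\theta_j-\theta_j'|t^j\le C\max_i|\bar\lambda_i(\theta)-\bar\lambda_i(\theta')|+Ct^{k+1}|\theta-\theta'|.$$
For small $t_1$, the last term is at most half of the left side. Take $\hat\theta(t)$ to be a point of $\Theta$ whose averages are closest to the statistics. ∎

**Lemma 11** *Let $f(s,u,\theta)$ be bounded and measurable on $[0,A]\times U\times\Theta$, and convex and continuous in $u$. Suppose that for almost every $a$, every plan has $E\int_0^Af(s,u_s,\theta)ds\ge d(a)$, where $d$ is bounded and measurable. Then every sequence of policies satisfies*
$$\liminf_{q\to\infty}E\int_0^Af(s,u_{hs}\vee\underline u,\theta)\,ds\ge E[d(a)].$$

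**Proof.** Adding a constant, we may assume $f\ge0$. A seller with unlimited stock can post $u\vee\underline u$, retain each sale with probability $u/(u\vee\underline u)$, and show only the retained sales to the original policy. It therefore suffices to treat $U$-valued policies with unlimited stock. We write them in the scaled time $s$.

*Localization.* Let $H=\operatorname{diag}(h^{k-j})_{0\le j<k}$. Draw $\eta\sim N(0,\kappa I_k)$ independently and put $a'=a-H\eta$. Translation is continuous in $L^1$. Applied to the prior density, this shows that the law of $((a',b),\eta)$ converges in total variation to the product of the prior and $N(0,\kappa I_k)$.

Apply the same fact to the $C(U)$-valued function $(s,\theta)\mapsto f(s,\cdot,\theta)$, extended by zero. It shows that the argument $\theta$ of $f$ may be replaced by $(a',b)$, with error $o(1)$.

By Fatou's lemma, we may now fix $a'$, which we rename $a$. The true parameter is $(a+H\eta,b)$, with $\eta$ and $b\sim\nu$ independent, and $f$ is evaluated at $(a,b)$. We show that the lower limit of this cost is at least $d(a)-C_{A,f}\kappa^{-1/2}$ for $\kappa\ge1$.

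*The Gaussian limit.* Let $\lambda^0(t)=\exp(\sum_{j<k}a_jt^j)$, $\phi(s)=(1,s,\dots,s^k)$ and $\xi=(\eta,b)$. Use the reference measure under which sales have intensity $h^{-2k}\lambda^0(hs)u_s$, and set
$$X_s=h^k\int_0^s\phi(y)\big(dN_y-h^{-2k}\lambda^0(hy)u_y\,dy\big),\qquad M_s=\Lambda\int_0^s\phi(y)\phi(y)^{\top}u_y\,dy.$$
The logarithm of the ratio of the true intensity to the reference intensity is $h^k\xi\cdot\phi(s)+O(h^{k+1})$. For each $\xi$, the log-likelihood ratio is therefore
$$\xi\cdot X_A-\tfrac12\xi^{\top}M_A\xi+o_P(1).$$

The martingales $X$ have jumps of size $O(h^k)$ and uniformly Lipschitz brackets $M+o(1)$. Such martingales are tight, with continuous limits (Jacod and Shiryaev 2003, VI.4.13 and VI.3.26). The controls lie in a weakly compact subset of $L^2[0,A]$.

Choose a subsequence that attains the lower limit and along which $(u,X)$ converges in law. Fourth moments are bounded, so the limit $X$ is a continuous martingale with bracket $M$ in the filtration generated by $(\int u,X)$. The functional $\int f$ is convex and continuous in $L^2$, and hence weakly lower semicontinuous. By the portmanteau theorem and Fatou's lemma, the lower limit is at least
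$$\int E_{\rm ref}\Big[W_b(A)\int_0^Af(s,u_s,(a,b))\,ds\Big]\nu(db),\tag{12}$$
where $W_b(s)$ is the average over $\eta$ of $\exp(\xi\cdot X_s-\xi^{\top}M_s\xi/2)$.

*Removing $\eta$.* Each $W_b$ is a positive martingale with $W_b(0)=1$. Gaussian integration gives $W_b=W_0\exp(bZ-b^2S^\kappa/2)$, where $Z$ is continuous and adapted, and
$$S_s^\kappa=\min_\eta\big\{(\eta,1)^{\top}M_s(\eta,1)+|\eta|^2/\kappa\big\}\le S_s(u)+C_A/\kappa .$$
The inequality holds because the minimizer in (3) has bounded coefficients. The process $S^\kappa$ is continuous and strictly increasing.

Under the measure with density $W_0(A)$, the process $\exp(bZ-b^2S^\kappa/2)$ is a martingale for every real $b$. Hence $Z$ is a continuous martingale with bracket $S^\kappa$. By the Dambis–Dubins–Schwarz theorem (Revuz and Yor 1999, V.1.6–1.7), $Z_s=Y_{S_s^\kappa}$ for a Brownian motion $Y$ in an enlargement of the time-changed filtration.

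Continue $u$ by a constant after $A$. It is then a plan with head start $C_A/\kappa$, and (12) is its expected cost. Lemma 8 gives the asserted bound. Finally, let $\kappa\to\infty$. ∎

**Proof of Theorem 2.** Since $\sqrt q=o(q^\gamma)$, we may replace $V_q$ by $\Phi_q$. Note that $\ell(u\vee\underline u,\theta)\le\ell(u,\theta)$ and that $\lambda_\theta(hs)\to\Lambda$ uniformly for $s\le A$. Equation (2) and Lemma 11, with $f=\Lambda\ell$, give
$$\liminf q^{-\gamma}(\Phi_q-J_q^*)\ge E[v_A].$$
By (10), the right side tends to $C^*$ as $A\to\infty$.

For the upper bound, fix $A\ge1$ and $\tau\in(0,1)$. By Lemma 9, we can assign a simple plan to each $a$ with mean cost at most $E[v_A]+\tau$. Costs on $[0,A]$ are bounded, and measurable sets can be approximated by finite unions of boxes. We may therefore use finitely many plans and make the assignment locally constant outside a null set.

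We construct a $U$-valued policy in four stages, at first ignoring the stock limit. Enforcing the limit then costs at most $p(\underline u)E(N_1-q)^+$.

*Stage 1.* Use $u=1$ until $\tau h$, at a loss of at most $C\tau q^\gamma$. Lemma 10 gives an estimate $\hat a$ for which $\eta=H^{-1}(a-\hat a)$ is bounded in probability. The plans assigned to $\hat a$ and $a$ agree with probability tending to one.

*Stage 2.* Run the plan assigned to $\hat a$ on the scaled interval $[\tau,\tau+A]$. Let $P_j$ be the minimizer in (3) for its first $j$ cells, and put $\hat\lambda(t)=\exp(\sum_{i<k}\hat a_it^i)$. Supply the plan with
$$z_j=h^k\int_{\text{first }j\text{ cells}}P_j(s)\big(dN_s-h^{-2k}\hat\lambda(hs)u_s\,ds\big).$$
Condition on $\theta$ and Stage 1, and consider a fixed sequence of controls. Uniformly for bounded $\eta$,
$$\lambda_\theta(hs)-\hat\lambda(hs)=\Lambda h^k\Big(\sum_{i<k}\eta_is^i+bs^k\Big)+o(h^k).$$
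By orthogonality, $Ez_j\to b\sigma_j$. For $i\le j$, the polynomial $P_j-P_i$ has degree below $k$, so $\operatorname{Cov}(z_i,z_j)\to\sigma_i$. The central limit theorem for Poisson integrals gives $z\Rightarrow\mathcal N_{u,b}$.

With adaptive controls, the joint law of $(u,z)$ is (11) with $\mathcal N_{u,b}$ replaced by this fixed-control law. The kernels are bounded and continuous, so the law of the controls converges to that of the simple plan. The loss in this stage is at most $(E[v_A]+\tau+o(1))q^\gamma$.

*Stage 3.* Until $t_1$, use $u^*(\hat\theta)$, updating the estimate at the times $2^i(\tau+A)h$, $i\ge0$. Then $E(u_t-u^*)^2\le C/(qt^{2k+1})$. The loss is at most
$$C\int_{Ah}^\infty t^{-2k-1}dt\le CA^{-2k}q^\gamma.$$

*Stage 4.* Let $n$ be the fraction of stock left at $t_1$, and let $D_1(\theta)=\int_{t_1}^1\lambda_\theta$. For the rest of the season use
$$u^f=\min\big\{\bar u,\ (n\vee\tfrac14)/D_1(\hat\theta(t_1))\big\}.$$
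Put $n^*=1-u^*\int_0^{t_1}\lambda_\theta\ge\frac12$, so that $u^*=\min(\bar u,n^*/D_1)$. For fixed $A$ and $\tau$,
$$\|n-n^*\|_2\le C\int_0^{t_1}\|u_t-u^*\|_2\,dt+Cq^{-1/2}=O(h).$$
Also $\|\hat\theta(t_1)-\theta\|_2=O(q^{-1/2})$. Thus $\|u^f-u^*\|_2=O(h)$, and this stage adds $O(qh^2)$ to the integral in (2).

Sales in this stage are conditionally Poisson with mean $qD_1u^f\le q(n\vee\frac14)+Cq|\hat\theta-\theta|$. Since $P(n<\frac14)\le e^{-cq}$, we get $E(N_1-q)^+=O(\sqrt q)$.

The last term of (2) equals $qE[\mu(n-D_1u^f)]$. If $u^f<\bar u$, then $n-D_1u^f\le C|\hat\theta-\theta|$. If $u^f=\bar u$ and $\mu>0$, then $n-D_1u^f\le n-n^*$ and $\mu\le C|u^f-u^*|$. The term is therefore at most $O(\sqrt q+qh^2)=o(q^\gamma)$.

Altogether,
$$\limsup q^{-\gamma}(\Phi_q-J_q^*)\le C^*+C\tau+CA^{-2k}.$$
Let $\tau\to0$ and $A\to\infty$. Finiteness follows from (10), and positivity under (A3) follows from (9). If (A3) fails, then for almost every $a$ a constant plan has zero cost. ∎

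## A.3 Optimal prices

**Proof of Proposition 3.** The function $\Pi(\mu)=\max_u\{r(u)-\mu u\}$ is strictly convex on the relevant range, and $\psi(u)=\Pi(r'(u))$. Jensen's inequality gives
$$\psi(u_s^{\rm time})=\Pi(E_s\mu)\le E_s\Pi(\mu)=\psi(u_s^{\rm sale}),$$
with the stated case of equality.

Compute both bounds along the given plan. Replacing $u_s$ by $u_s\vee u_s^{\rm time}$ is a raise, so the result is a plan. By strong convexity of $E_s\ell$, it saves at least $c\int E((u_s^{\rm time}-u_s)^+)^2ds$.

Alternatively, at each exposure replace $w$ by $w\vee(1/u^{\rm sale})$. This is a stretch, so the result is again a plan. By (7), the posterior mean of $g$ is strongly convex with minimum at $1/u^{\rm sale}$. Since $dx=u\,ds\ge\underline u\,ds$, the saving is at least $c\int E((u_s-u_s^{\rm sale})^+)^2ds$.

Each saving is at most $K(u)-v(a)$. Adding the two bounds proves the claim. ∎

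**Lemma 12** *For every plan and $0<\varepsilon\le1$,*
$$K(u)\ge v(a)+c\,E\int_0^\varepsilon(u_s-u^\circ)^2ds-C\varepsilon^{6/5},\tag{13}$$
$$K(u)\ge v(a)+c\,E\int_0^\varepsilon\big((u_s-u^\circ)^+\big)^2ds-C\varepsilon^4.\tag{14}$$
*Suppose also that $\operatorname{Var}_\nu(u^*)\ge\delta_0>0$. With constants and a threshold $\varepsilon_0>0$ that may depend on $\delta_0$, every plan satisfies, for $\varepsilon\le\varepsilon_0$,*
$$K(u)+C\varepsilon\,E\int_0^\varepsilon(u^\circ-u_s)^+ds\ge v(a)+c\,\varepsilon^3.\tag{15}$$

**Proof of (13).** Let $w'$ equal $w^\circ=1/u^\circ$ at exposures in $[0,\varepsilon]$, and equal $w$ afterwards. This initial segment of $w$ is known at information $C\varepsilon^{2k+1}$. By (8), replacing $P_b$ with $Q$ changes the expectation of a bounded function of it by $O(\varepsilon^{3/2})$. By (7), $\int g(\cdot,\theta)\nu(db)$ is strongly convex with minimum at $w^\circ$. Passing to $Q$ and back gives
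$$K(w)-K(w')\ge c\,E\int_0^\varepsilon(w_x-w^\circ)^2dx-C\varepsilon^{5/2}.\tag{16}$$

The path $w'$ may collect too little information to be a plan, so we repair it. For $x\ge\varepsilon$, translate time so that $t'(y)=t(y)$ for $y\ge\varepsilon$. Then $|t'-t|\le C\varepsilon$ on $[0,\varepsilon]$. The minimizer $P$ for $\Sigma_x'$ has $|(P^2)'|\le Cx^{2k-1}$ on the relevant interval. Using $P$ as a trial polynomial for $\Sigma_x$ yields
$$\Sigma_x\le\Sigma_x'+C\varepsilon^2x^{2k-1}.$$

Rescale $w'$ by the factor $1+\varepsilon^{6/5}$. This adds at least $c\varepsilon^{6/5}x^{2k+1}$ to its information. A deficit can remain only where $x\le C\varepsilon^{2/5}$, and there it is at most $C\varepsilon^{12/5}$. For $x\le\varepsilon$ the path is deterministic and needs no information. The rescaled path is thus a plan with head start $C\varepsilon^{12/5}$. By Lemma 8,
$$v(a)\le e^{C\varepsilon^{6/5}}(1+\varepsilon^{6/5})K(w').$$
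Since $v\le C$, it follows that $K(w')\ge v(a)-C\varepsilon^{6/5}$. Combine this with (16), and note that the exposure interval $[0,\varepsilon]$ covers the time interval $[0,\varepsilon]$.

**Proof of (14).** The mutual information between $b$ and $\mathcal G_\sigma$ is at most $\beta^2\sigma/2$. Take $\sigma=Cs^{2k+1}\ge S_s$. Pinsker's inequality gives
$$E\big(\psi(u_s^{\rm sale})-\psi(u^\circ)\big)^2\le Cs^{2k+1}.$$
Since $\psi^{-1}$ is Lipschitz on the relevant range, $E(u_s^{\rm sale}-u^\circ)^2\le Cs^3$ for $s\le1$. Now use Proposition 3 and
$$\big((u_s-u^\circ)^+\big)^2\le2\big((u_s-u_s^{\rm sale})^+\big)^2+2(u_s^{\rm sale}-u^\circ)^2.$$

**Proof of (15).** We may assume that $K(u)\le v(a)+1\le C_0$. We first obtain extra information by slowing the earliest sales, and then use it to shorten a later part of the plan.

*Step 1: obtaining information.* For $\delta\in(0,1]$, let $w'=w+\delta$ at exposures in $[0,\varepsilon]$, and $w'=w$ afterwards. By (4) and (7),
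$$K(w')\le K(w)+C\delta\,E\int_0^\varepsilon(u^\circ-1/w_x)^+dx+C\delta^2\varepsilon.\tag{17}$$
This is a stretch, so $\Sigma'\ge\Sigma$. We claim that, for small $\varepsilon$,
$$\Sigma_x'\ge\Sigma_x+c\,\delta\varepsilon^2\qquad\text{for all }x\ge1.\tag{18}$$

Let $P$ be the minimizer for $\Sigma_x'$, let $z$ be one of its zeros, and put $R(y)=P(y)/(y-z)$. Let $u'$ be the new path as a function of time, and let $s=t'(x)\ge1$. Orthogonality of $P$ and $R$ gives
$$z=\frac{\int_0^syR(y)^2u_y'\,dy}{\int_0^sR(y)^2u_y'\,dy}\ge\frac{\underline u}2\min_{\tilde R\ne0,\ \deg\tilde R<k}\frac{\int_0^1y\tilde R(y)^2dy}{\int_0^1\tilde R(y)^2dy}=:2c_0>0.$$
Hence $(P^2)'\le-2kc_0^{2k-1}$ on $[0,c_0]$.

Take $\varepsilon$ small enough that $t'(\varepsilon)\le c_0$. The translated old times $t(y)+\delta\varepsilon$ equal $t'(y)$ for $y\ge\varepsilon$. For $y<\varepsilon$ they lie in $[0,c_0]$ and exceed $t'(y)$ by $\delta(\varepsilon-y)$. Therefore
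$$\int_0^xP(t'(y))^2dy\ge\int_0^xP(t(y)+\delta\varepsilon)^2dy+kc_0^{2k-1}\delta\varepsilon^2,$$
which proves (18).

*Step 2: using the information.* Fix $x_0\ge2$ and $m\in(0,\frac12)$. Rescale the part of $w'$ between exposures $1$ and $2$ by the factor $1-m$. Rescale the part between $x_0$ and $2x_0$ by $1+C_1m/x_0$, where $C_1$ is chosen below. Let $\omega(y)$ be the factor applied at the old exposure $y$, equal to one elsewhere. Indexed by the old exposure, the new information is
$$\Sigma_x''=\Lambda\min_P\int_0^xP(t''(y))^2\omega(y)\,dy,\qquad t''(y)=\int_0^y\omega w'.$$

For $x\le1$ we have $\Sigma_x''=\Sigma_x'$. For $1\le x\le2x_0$, the bound $\omega\ge1-m$ and the three operations of §A.1 give
$$\Sigma_x''\ge(1-m)^{2k+1}\Sigma_x'\ge\Sigma_x'-C_{x_0}m.$$

Now let $x\ge2x_0$. Let $\hat t$ have derivative $\min(\omega,1)w'$ and agree with $t'$ for $y\ge2$. Since $t''$ is a stretch of $\hat t$, replacing $t''$ by $\hat t$ cannot increase $\Sigma_x''$. On $[0,2]$ we have $0\le\hat t-t'\le Cm$ and $\hat t\le t'(2)$.

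For any polynomial $P$ of degree at most $k$, put $B=\max_{[0,t'(2x_0)]}P^2$. This interval has length at most $Cx_0$, and its part $[t'(x_0),t'(2x_0)]$ has length at least $x_0$. Equivalence of norms on polynomials of bounded degree gives, with constants independent of $x_0$,
$$\max_{[0,t'(2x_0)]}|(P^2)'|\le CB,\qquad B\le\frac C{x_0}\int_{x_0}^{2x_0}P(t'(y))^2dy.$$
For a suitable $C_1$, also independent of $x_0$, we conclude that
$$\int_0^2\big[P(t')^2-\omega P(\hat t)^2\big]dy\le CmB\le\frac{C_1m}{x_0}\int_{x_0}^{2x_0}P(t')^2dy.$$
The extra weight on $[x_0,2x_0]$ thus covers the loss on $[0,2]$ for every $P$. Hence $\Sigma_x''\ge\Sigma_x'$.

By (9), the first rescaling saves at least $c_1m$, where $c_1=c\delta_0$. The second costs at most $C_0C_1m/x_0$. Choose $x_0$ so that the net saving is at least $c_1m/2$. Then choose $m=c\delta\varepsilon^2/C_{x_0}$, so that (18) gives $\Sigma''\ge\Sigma$ everywhere. The new path is a plan, and (17) yields
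$$v(a)\le K(w)+C\delta\,E\int_0^\varepsilon(u^\circ-1/w_x)^+dx+C\delta^2\varepsilon-c_2\delta\varepsilon^2$$
for some $c_2>0$. Set $\delta=c_2\varepsilon/(2C)$. Finally, replace $\varepsilon$ by $\underline u\varepsilon$. The exposure interval $[0,\underline u\varepsilon]$ is completed by time $\varepsilon$, and $dx\le ds$, so (15) follows. ∎

**Proof of Theorem 4.** Let $\chi(s,u,a)$ be bounded and measurable and vanish for $s>1$. Suppose that $\Lambda\ell+\chi$ is convex and continuous in $u$, and that every plan satisfies
$$K(u)+E\int\chi\,ds\ge v(a)+d(a),$$
with $d$ bounded and measurable. By the continuation used for (10), the same inequality holds for costs on $[0,A]$, up to an error $CA^{-2k}$.

For an efficient sequence, (2) and Theorem 2 give
$$\limsup E\int_0^A\Lambda\ell(u_{hs}\vee\underline u,\theta)\,ds\le E[v(a)].$$
Apply Lemma 11 to $\Lambda\ell+\chi$, subtract this bound, and let $A\to\infty$. We obtain
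$$\liminf E\int\chi(s,u_{hs}\vee\underline u,a)\,ds\ge E[d(a)].\tag{19}$$

We make three choices of $\chi$, each supported on $s\le\varepsilon$. First take $\chi=-c(u-u^\circ)^2$, with $c$ small enough to preserve convexity. Since $u^\circ\ge4\underline u$, we have $|u-u^\circ|\le2|u\vee\underline u-u^\circ|$. Thus (13) and (19) prove part (i).

Next take $\chi=-c((u-u^\circ)^+)^2$. By (14), (19) and the Cauchy–Schwarz inequality,
$$\limsup E\int_0^\varepsilon(u_{hs}-u^\circ)^+ds\le C\varepsilon^{5/2}.$$

Finally, by (A3) there is $\delta_0>0$ such that $\operatorname{Var}(u^*\mid a)\ge\delta_0$ with positive probability. Take $\chi=C\varepsilon(u^\circ-u)^+$, with $d=c\varepsilon^3$ on this event and $d=0$ off it. By (15) and (19),
$$\liminf E\int_0^\varepsilon(u^\circ-u_{hs})^+ds\ge c\,\varepsilon^2.$$
Subtracting the preceding bound proves part (ii) for small $\varepsilon$. ∎

## A.4 Forecast-based rules

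**Proof of Theorem 5.** Constants here may depend on $F$ and $G$. Put $G_0=G(0,1,\theta)$, $\bar G(a)=E[G_0\mid a]$ and $u^F(a)=F(0,1,\bar G(a))$. Fix $s\in(0,1]$ and write $\mathcal H=\mathcal H_{hs}$. Then
$$E\big|E[G_0\mid\mathcal H]-\bar G\big|\le E\big|E[G_0\mid\mathcal H,a]-\bar G\big|+E\big|E[\bar G\mid\mathcal H]-\bar G\big|.$$

By Lemma 10, $\mathcal H$ yields a consistent estimator of $a$. Approximating $\bar G$ in $L^1$ by bounded continuous functions shows that the second term tends to zero.

For the first term, the log-intensities at $(a,b)$ and $(a,b')$ differ by $O(t^k)$. The relative entropy between the corresponding laws of $\mathcal H$ is therefore at most $Cq\int_0^{hs}t^{2k}dt\le Cs^{2k+1}$. This also bounds the mutual information between $b$ and $\mathcal H$ given $a$. By Pinsker's inequality, the first term is at most $Cs^{k+1/2}$.

Since $n_{hs}\to1$ in probability, (5) now gives
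$$\limsup_{q\to\infty}\frac1\varepsilon\int_0^\varepsilon E|u_{hs}-u^F|\,ds\le C\varepsilon^{3/2}.\tag{20}$$

If the theorem failed, some subsequence would be efficient. Theorem 4(i) and (20) would give $E|u^F-u^\circ|\le C\varepsilon^{1/10}$ for all small $\varepsilon$, so that $u^F=u^\circ$ almost surely. Theorem 4(ii) and (20) would then give $c\varepsilon\le C\varepsilon^{3/2}$ for all small $\varepsilon$, which is impossible. ∎

**Proof of Proposition 6.** Let $Z$ be a Poisson variable of mean $y=R/e$, conditioned on being at most $j$. By (6),
$$u_j^{FI}(R)=e^{-1}P(Z<j),\qquad R\,u_j^{FI}(R)=EZ\le j.\tag{21}$$
We have
$$\frac1{P(Z=j)}=\sum_{i=0}^j\frac{j!}{(j-i)!\,y^i}.$$
If $j\to\infty$ and $j/y\to x$, the $i$-th term tends to $x^i$ and is at most $(j/y)^i$. Hence $P(Z=j)\to(1-x)^+$. It follows that $u_j^{FI}(R)=\min(1/e,j/R)+o(1)$, uniformly over the states with $t\le\frac12$ and $j\ge q/4$. The heuristic is therefore forecast-based, with $G=\int_t^1\lambda_\theta$, and Theorem 5 gives the lower bound.

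For the upper bound, note that $Z$ increases stochastically with $R$. By (21), $u_j^{FI}$ is decreasing in $R$ and $Ru_j^{FI}$ is increasing. Thus
$$|\log u_j^{FI}(R)-\log u_j^{FI}(R')|\le|\log R-\log R'|.$$
Let $\tilde u_t$ be the full-information choice at the heuristic's current stock and the true $R_t=q\int_t^1\lambda_\theta$. Dynkin's formula and (6) give
$$V_q-J_q^{CE}=E\int q\lambda_\theta(t)\big[u_t\log(u_t/\tilde u_t)-u_t+\tilde u_t\big]dt,$$
where the integral runs until stock-out or the end of the season. The bracket is at most $\log^2(u_t/\tilde u_t)$.

The average remaining rate $R_t/(q(1-t))$ is bounded away from zero and Lipschitz in $\theta$, uniformly in $t$. Its posterior mean has no larger mean squared error than the estimate obtained from Lemma 10. Therefore
$$V_q-J_q^{CE}\le C\int_0^1\min\big\{q,\ (t\wedge t_1)^{-2k-1}\big\}dt.$$
This is $O(q^\gamma)$ for $k\ge1$ and $O(\log q)$ for $k=0$. ∎

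**Proof of Proposition 7.** In this proof $c$ and $C$ are absolute. We have $k=1$, $1\le\Lambda\le e$, $u^*\ge e^{-L-1}$ and
$$\ell(u,\theta)=u\log(u/u^*)-u+u^*\le\log^2(u/u^*).$$
Also, $\log u^*$ is 1-Lipschitz in $b$.

We first bound $C^*$. Use $u_s=1$ for $s\le1$ and $u_s=\max\{u^*(a,\hat b_s),s^{-3/2}\}$ afterwards. For $s\ge1$, this ensures $S_s\ge\sigma:=s^{3/2}/12$. We may therefore let $\hat b_s$ be the projection of $Y_\sigma/\sigma$ onto $[0,L]$.

The expected value of $\ell$ at $u^*(a,\hat b_s)$ is at most $12s^{-3/2}$. Raising the purchase probability to $s^{-3/2}$ either lowers $\ell$ or leaves it at most $(L+1)s^{-3/2}$. On $[0,1]$ we have $\ell\le L+1$. Hence $C^*\le3e(L+13)$.

We next bound the loss of the heuristic. Put $A=e^{L/4}$, and take $q$ so large that $LAh\le\frac12$. Let $T$ be the first time at which the posterior probability of $\{b\ge L-1\}$ falls below $e^{-L/10}$, capped at $Ah$. Conditioning on the history at $T$ gives
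$$P(T<Ah\mid b\ge L-1)\le Le^{-L/10}.$$
Before $T$, the expected remaining traffic is at least $cqe^{9L/10}/L$. By (21), $u_t\le CLe^{-9L/10}$.

For $b\le1$, compare the laws of the history up to $T$ under $(a,b)$ and $(a,b+L-1)$. Their relative entropy is at most
$$CqLe^{-9L/10}\int_0^{Ah}(Lt)^2dt\le CL^3e^{-3L/20}.$$
For large $L$, Pinsker's inequality then gives $P(T=Ah\mid b\le1)\ge\frac12$.

On $\{b\le1\}$ we have $u^*\ge e^{-2}$, so $\ell(u_t,\theta)\ge c$ before $T$. This event has probability $1/L$. By Lemma 1,
$$\liminf_{q\to\infty}q^{-2/3}(V_q-J_q^{CE})\ge c\,e^{L/4}/L.$$
Together with Theorem 2 and the bound on $C^*$, this proves the proposition. ∎
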